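\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\setT}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
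\newcommand{\vxi}{\boldsymbol{\xi}}

\begin{document}

\title{Is Decoupling Needed to Break the Square-Root Bottleneck?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuppinger, Durisi, and B\"olcskei, 2010, proved that sparse recovery beyond the square-root bottleneck is possible in general dictionaries even when only part of the support is random. Their proof rests on decoupling and on moment bounds derived from the noncommutative Khintchine inequality. We obtain their theorem, with unchanged constants and probabilities, from a short induction that appends the random columns one at a time. Each step completes a square and applies the rank-one case of the Golden--Thompson inequality. The proof uses no decoupling and imports no result on random matrices.
\end{abstract}

\section{Introduction}
In sparse recovery, a vector $\vx\in\CC^N$ with few nonzero entries is to be determined from $\vy=\bD\vx$, where the dictionary $\bD\in\CC^{M\times N}$ has columns $\vd_1,\dots,\vd_N$ of unit $\ell_2$-norm. The two standard decoders are
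\begin{align*}
(\mathrm{P0})&\quad\text{minimize }\norm{\vz}_0\quad\text{subject to }\bD\vz=\vy,\\
(\mathrm{P1})&\quad\text{minimize }\norm{\vz}_1\quad\text{subject to }\bD\vz=\vy,
\end{align*}
where $\norm{\vz}_0$ counts the nonzero entries of $\vz$. Both return $\vx$ whenever $\norm{\vx}_0<(1+1/d)/2$, where $d=\max_{i\neq j}\abs{\vd_i^H\vd_j}$ is the \emph{coherence} of $\bD$~\cite{DE03,GN03}. For $N\geq2M$, the coherence is at least of order $1/\sqrt{M}$~\cite{Welch74}, so this guarantee stops at about $\sqrt{M}$ nonzero entries. This limit is known as the \emph{square-root bottleneck}.

If $\vx$ is random and a small probability of failure is tolerated, sparsity of order $M/\log N$ can be reached~\cite{Tropp08}. For a pair of orthonormal bases (ONBs), the support has to be random within only one of the bases~\cite{CR06,Tropp08}. Kuppinger, Durisi, and B\"olcskei~\cite{KDB10,KDB12} carried this over to general dictionaries $\bD=[\bA\;\bB]$, with a fixed support in $\bA$ and a random support in $\bB$.

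The difficulty in all these results is to bound the smallest singular value of the matrix $\bS$ of selected columns. Each random column enters both a row and a column of $\bS^H\bS$, so this matrix does not come as a sum of independent terms. The proof in~\cite{KDB10} and the later treatments of random sub-dictionaries in~\cite{CD12,RS21,Schnass26} all rely on a decoupling inequality to remove the dependence, followed by several uses of matrix moment or tail inequalities.

\paragraph*{Contributions}
We give a self-contained proof of the main theorem of~\cite{KDB10} that needs neither ingredient. It starts from the fixed columns and appends the random ones in turn. A new column adds a border to $\bI-\bS^H\bS$, and completing a square dominates this border by a rank-one update. The conditional mean of the update is at most a small multiple of the current Gram matrix. Because $\bI-\bS^H\bS$ has trace zero, this gives a closed scalar recursion for the expected trace exponential. Independence plays no role, so sampling without replacement is handled directly, and the fixed columns are just the base case of the induction. The argument also weakens the hypotheses of the theorem somewhat.

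Several of the ideas are borrowed. Controlling a trace exponential through the Golden--Thompson inequality is the method of Ahlswede and Winter~\cite{AW02}, on which Oliveira~\cite{Oliveira10} based an elementary treatment of independent rank-one sums. Advancing a spectral barrier after each rank-one update is due to Batson, Spielman, and Srivastava~\cite{BSS12}, and was adapted to random updates in~\cite{SV13}. Chr\'etien and Ho~\cite{CH18} bounded the worst-case effect of appending a column to an incoherent matrix, and suggested using such bounds for random submatrices. Our inequality~\eqref{eq:square} is a matrix counterpart of their scalar bound; it keeps the direction of the update, over which we can then average. The passage from singular values to recovery follows Tropp~\cite{Tropp08}. What we add is the induction in Appendix~\ref{app:main}.

\paragraph*{Notation}
We write $\bX^H$, $\norm{\bX}$, and $\tr\bX$ for the conjugate transpose, spectral norm, and trace of $\bX$, and $\bI$ for an identity matrix. For Hermitian matrices, $\bX\preceq\bY$ means that $\bY-\bX$ is positive semidefinite, and $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues. We set $\sigma_{\min}^2(\bS)=\lambda_{\min}(\bS^H\bS)$. The columns of $\bD$ and the entries of $\vx$ indexed by a set $\setT$ form $\bD_\setT$ and $\vx_\setT$. Logarithms are natural.

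\section{Brief Review of Earlier Results and Proofs}
Let $\bD=[\bA\;\bB]$ have coherence $d$, where $\bA$ has $N_a\geq1$ columns and coherence $a$, and $\bB$ has $N_b\geq1$ columns and coherence $b$. The support $\setT$ of $\vx$ consists of $n_a$ \emph{arbitrary} fixed indices in $\bA$ and a \emph{uniformly random} set of $n_b$ indices in $\bB$. Put $n=n_a+n_b$ and $\bS=\bD_\setT$. Recovery is trivial if $n=0$ or $d=0$, so we exclude these cases. The result to be proved is the following.\footnote{Assumptions on the values of $\vx$ refer to their law given the support. As in~\cite{KDB12}, continuous means jointly continuous. We use only that $\vx_\setT$ lies in any given proper subspace of $\CC^n$ with probability zero, which also holds for independent entries without atoms.}

\begin{thm}[{\cite[Thm.~2]{KDB10}}]\label{thm:kdb}
Let $N>2$, $s\geq1$, and $\gamma\in[0,1]$, and suppose that
\begin{equation}\label{eq:condA}
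6\sqrt{2}\sqrt{n_ad^2s\log N}+2(n_a-1)a\leq(1-\gamma)e^{-1/4}
\end{equation}
and
\begin{multline}\label{eq:condB}
24\sqrt{n_bb^2s\log N}+\frac{4n_b}{N_b}\norm{\bB}^2\\
+2\sqrt{\frac{n_b}{N_b}}\,\norm{\bA}\norm{\bB}\leq\gamma e^{-1/4}.
\end{multline}
\begin{enumerate}
\item[(a)] If the nonzero entries of $\vx$ have a continuous distribution and
\begin{equation}\label{eq:l0}
n<d^{-2}/2,
\end{equation}
then (P0) has $\vx$ as its only solution with probability greater than $1-N^{-s}$.
\item[(b)] If, moreover, the phases of these entries are independent and uniform on $[0,2\pi)$ and
\begin{equation}\label{eq:l1}
n\leq d^{-2}/[8(s+1)\log N],
\end{equation}
then (P0) and (P1) both have $\vx$ as their only solution with probability greater than $1-3N^{-s}$.
\end{enumerate}
\end{thm}

\paragraph*{Existing proofs}
In~\cite{KDB10}, the matrix $\bS^H\bS-\bI$ is split into a fixed block, a random block, and a cross block. The cross block is bounded by Tropp's theorem on random compressions~\cite[Thm.~8]{Tropp08}, which rests on symmetrization and the noncommutative Khintchine inequality. The random block is bounded by~\cite[Eq.~(6.1)]{Tropp08}, which requires decoupling as well. The moment bounds are then added and converted into a tail bound.

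Chr\'etien and Darses~\cite{CD12} simplified the analysis of fully random supports. They pass to independent selectors, prove a tail-decoupling inequality by way of a Rademacher chaos, and apply the matrix Chernoff inequality three times. Ruetz and Schnass~\cite{RS21} extended this scheme to nonuniform sampling, and observed that it then accommodates fixed columns and gives results similar to those of~\cite{KDB12}. Schnass~\cite{Schnass26} recently combined decoupling with the matrix Freedman inequality to treat coherent dictionaries. These works bound both extreme singular values, under hypotheses of a different form. We bound only the smallest one, which is all that Theorem~\ref{thm:kdb} requires.

\section{Main Results}
Define
\begin{align*}
\alpha&=\max\{n_a-1,0\}\,a,\\
\epsilon&=\sqrt{2(n_ad^2+n_bb^2)\,s\log N},\\
\rho&=\norm{\bB}^2/(N_b-n_b+1).
\end{align*}
We prove Theorem~\ref{thm:kdb} in the following slightly stronger form.

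\begin{thm}\label{thm:main}
Let $N>2$ and $s\geq1$. Statements (a) and (b) of Theorem~\ref{thm:kdb} hold whenever
\begin{equation}\label{eq:cond}
\alpha+3\epsilon+\sqrt{3n_b\rho}\leq1/2.
\end{equation}
For every $\gamma\in[0,1]$, conditions \eqref{eq:condA} and \eqref{eq:condB} imply \eqref{eq:cond}.
\end{thm}

\begin{IEEEproof}
We use two lemmas. The first carries the main work and is proved in Appendix~\ref{app:main}.

\begin{lem}\label{lem:main}
With probability at least $1-nN^{-2s}$,
\begin{equation*}
\sigma_{\min}^2(\bS)\geq1-\alpha-3\epsilon-\sqrt{3n_b\rho}.
\end{equation*}
\end{lem}

The second is essentially~\cite[Thms.~13 and~14]{Tropp08}. For completeness, its proof is given in Appendix~\ref{app:recovery}.

\begin{lem}\label{lem:recovery}
Let $\vx$ have a fixed support $\setT$ of size $n$, and let $\sigma_{\min}^2(\bD_\setT)\geq\lambda>0$.
\begin{enumerate}
\item[(a)] If $\vx_\setT$ has a continuous distribution and $nd^2<\lambda$, then $\vx$ is almost surely the only solution of (P0).
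\item[(b)] If the phases of $\vx_\setT$ are independent and uniform, then $\vx$ is the only solution of (P1) with probability at least $1-2N\exp(-\lambda^2/(2nd^2))$.
\end{enumerate}
\end{lem}

Assume \eqref{eq:cond}. Since $\norm{\bB}\geq1$, this forces $n_b<N_b$ and hence $n<N$. By Lemma~\ref{lem:main}, we have $\sigma_{\min}^2(\bS)\geq1/2$ outside an event of probability at most $nN^{-2s}<N^{-s}$. Condition on a support with this property and apply Lemma~\ref{lem:recovery} with $\lambda=1/2$. Under \eqref{eq:l0}, (P0) succeeds almost surely. Under \eqref{eq:l1}, (P1) fails with probability at most $2N\cdot N^{-(s+1)}=2N^{-s}$. This proves (a) and (b).

Now assume \eqref{eq:condA} and \eqref{eq:condB}, and put $r=n_b\norm{\bB}^2/N_b$. In \eqref{eq:condA} we may replace $(n_a-1)a$ by $\alpha$, since for $n_a=0$ the left side then vanishes. Adding the two conditions, halving, and using $\norm{\bA}\geq1$ gives
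\begin{equation}\label{eq:sum}
\alpha+3\epsilon+2r+\sqrt{r}\leq e^{-1/4}/2<0.39.
\end{equation}
In particular, $n_b/N_b\leq r<1/6$, so $n_b\rho\leq6r/5$ and
\begin{equation*}
\sqrt{3n_b\rho}\leq1.9\sqrt{r}\leq\sqrt{r}+2r+0.11,
\end{equation*}
where the last step uses $0.9\sqrt{r}-2r\leq0.9^2/8$. Together with \eqref{eq:sum}, this is \eqref{eq:cond}.
\end{IEEEproof}

\paragraph*{The degenerate case $N_a=0$}
The same lemmas give Theorem~\ref{thm:kdb} if one admits an empty $\bA$ with $\norm{\bA}=0$. Then $d=b$ and $\alpha=0$, and \eqref{eq:condB} yields $3\epsilon+2r<0.39$ and $nd^2\leq1/(576\,s\log N)$. Hence $r<1/4$ and $\sqrt{3n_b\rho}\leq2\sqrt{r}\leq2r+1/2$, so the bound in Lemma~\ref{lem:main} exceeds $\lambda=1/10$. As $nd^2<\lambda$ and $\lambda^2/(2nd^2)\geq2s\log N\geq(s+1)\log N$, Lemma~\ref{lem:recovery} finishes the proof as before.

\paragraph*{Interpretation of Theorem~\ref{thm:main}}
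The three terms in \eqref{eq:cond} account, in order, for the conditioning of the fixed columns, the random fluctuations, and the drift accumulated while the random columns are appended. For fixed $s$, conditions \eqref{eq:l0}--\eqref{eq:cond} allow both $n_a$ and $n_b$ to be of order $M/\log N$ provided that, up to constant factors,
\begin{enumerate}
\item[i)] $d$ is at most $1/\sqrt{M}$,
\item[ii)] $a$ is at most $(\log N)/M$,
\item[iii)] $N_a$ is at least $M/\log N$,
\item[iv)] $\norm{\bB}^2$ is at most $N_b(\log N)/M$.
\end{enumerate}
These are the first four requirements of~\cite{KDB10}. The fifth, a bound on $\norm{\bA}$, does not arise. It could also be removed from the original proof, by noting that the $n_a$ fixed columns form a matrix of squared norm at most $1+\alpha$.

\paragraph*{A simple example}
For two ONBs, $a=b=0$, $\norm{\bB}=1$, $N_b=M$, and $d^2\geq1/M$. Suppose that $nd^2s\log N\leq1/88$. Then $n_b\leq M/88$, so $3\rho\leq4/M\leq4d^2s\log N$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:cond} is at most
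\begin{equation*}
\big(\sqrt{18n_a}+\sqrt{4n_b}\,\big)\sqrt{d^2s\log N}\leq\sqrt{22/88}=1/2.
\end{equation*}
Conditions \eqref{eq:l0} and \eqref{eq:l1} hold as well. We thus recover Tropp's two-ONB theorem, as stated in~\cite[Thm.~1]{KDB10}, with the constant $1/88>0.011$ in place of $0.004212$.

\appendices
\section{Proof of Lemma~\ref{lem:main}}\label{app:main}
We use two textbook facts about Hermitian matrices~\cite[Chs.~III and~IX]{Bhatia97}. First, $\bX\preceq\bY$ implies $\tr e^{\bX}\leq\tr e^{\bY}$, because the ordered eigenvalues are monotone. Second, the Golden--Thompson inequality states that $\tr e^{\bX+\bY}\leq\tr(e^{\bX}e^{\bY})$.\footnote{We need only the case $\bY=t\vu\vu^H$ with $\norm{\vu}_2=1$ and $t\geq0$, which is quickly checked. Let $\bX_t=\bX+t\vu\vu^H$ and $f(t)=\tr e^{\bX_t}$. Then $f'(t)=\vu^He^{\bX_t}\vu$ and
\[
f''(t)=\int_0^1(\vu^He^{p\bX_t}\vu)(\vu^He^{(1-p)\bX_t}\vu)\,\mathrm{d}p\leq f'(t),
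\]
since $\vu^He^{p\bX_t}\vu\leq f'(t)^p$ for $0\leq p\leq1$ by Jensen's inequality. Hence $f(t)\leq f(0)+(e^t-1)f'(0)=\tr(e^{\bX}e^{\bY})$.}

If $\epsilon=0$, the columns of $\bS$ are orthonormal and the lemma is trivial, so let $\epsilon>0$. Draw the random columns $\vb_1,\dots,\vb_{n_b}$ from $\bB$ one after another, uniformly and without replacement. Let $\bS_0$ consist of the $n_a$ fixed columns and let $\bS_k=[\bS_{k-1}\;\vb_k]$, so that $\bS_{n_b}$ is $\bS$ up to the order of its columns. Set
\begin{align*}
\bW_k&=\bI-\bS_k^H\bS_k, & \Phi_k&=\tr e^{\theta\bW_k},\\
\theta&=(2s\log N)/\epsilon, & \tau_k&=\sqrt{(\alpha+2\epsilon)^2+3k\rho}.
\end{align*}
We show by induction that
\begin{equation}\label{eq:claim}
\Ex\Phi_k\leq(n_a+k)\,e^{\theta\tau_k},\qquad0\leq k\leq n_b.
\end{equation}
The absolute row sums of $\bW_0$, and hence its eigenvalues, are at most $\alpha\leq\tau_0$. This gives \eqref{eq:claim} for $k=0$. (If $n_a=0$, then $\bW_0$ is empty and $\Phi_0=0$.)

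For $k\geq1$, abbreviate $\bW=\bW_{k-1}$, $\tau=\tau_k$, and $\vg=\bS_{k-1}^H\vb_k$. Then
\begin{equation}\label{eq:square}
\bW_k=\begin{bmatrix}\bW&-\vg\\-\vg^H&0\end{bmatrix}
\preceq\begin{bmatrix}\bW+\vg\vg^H/\tau&\mathbf{0}\\\mathbf{0}&\tau\end{bmatrix},
\end{equation}
because the difference of the two sides is $\tau^{-1}[\vg^H\;\tau]^H[\vg^H\;\tau]$. The coherence bounds give
\begin{equation*}
\theta\norm{\vg}_2^2\leq\theta(n_ad^2+n_bb^2)=\epsilon\leq\tau/2.
\end{equation*}
Since $e^t\leq1+3t/2$ on $[0,1/2]$, it follows that $e^{\theta\vg\vg^H/\tau}\preceq\bI+\frac{3\theta}{2\tau}\vg\vg^H$. By \eqref{eq:square} and the two facts above,
\begin{align}
\Phi_k&\leq\tr\big(e^{\theta\bW}e^{\theta\vg\vg^H/\tau}\big)+e^{\theta\tau}\nonumber\\
&\leq\Phi_{k-1}+\frac{3\theta}{2\tau}\tr\big(e^{\theta\bW}\vg\vg^H\big)+e^{\theta\tau}.\label{eq:step}
\end{align}

Let $\Ex_k$ denote expectation given the first $k-1$ draws. The column $\vb_k$ is uniform over the $N_b-k+1$ unused columns of $\bB$, so
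\begin{equation*}
\Ex_k\vb_k\vb_k^H\preceq\bB\bB^H/(N_b-k+1)\preceq\rho\bI.
\end{equation*}
Thus $\Ex_k\vg\vg^H\preceq\rho\,\bS_{k-1}^H\bS_{k-1}=\rho(\bI-\bW)$. Moreover, $\tr(\bW e^{\theta\bW})\geq\tr\bW=0$, because $we^{\theta w}\geq w$ for every real $w$ and $\bW$ has zero diagonal. Therefore
\begin{equation}\label{eq:mean}
\Ex_k\tr\big(e^{\theta\bW}\vg\vg^H\big)\leq\rho\tr\big(e^{\theta\bW}(\bI-\bW)\big)\leq\rho\,\Phi_{k-1}.
\end{equation}
The barrier was chosen so that $\tau_k-\tau_{k-1}=3\rho/(\tau_k+\tau_{k-1})\geq3\rho/(2\tau_k)$. Hence \eqref{eq:step} and \eqref{eq:mean} yield
\begin{align*}
\Ex\Phi_k&\leq\Big(1+\frac{3\theta\rho}{2\tau_k}\Big)\Ex\Phi_{k-1}+e^{\theta\tau_k}\\
&\leq e^{\theta(\tau_k-\tau_{k-1})}\Ex\Phi_{k-1}+e^{\theta\tau_k}\leq(n_a+k)\,e^{\theta\tau_k},
\end{align*}
which completes the induction.

Finally, $e^{\theta\lambda_{\max}(\bW_{n_b})}\leq\Phi_{n_b}$, so \eqref{eq:claim} and Markov's inequality give
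\begin{equation*}
\Prob\{\lambda_{\max}(\bW_{n_b})\geq\tau_{n_b}+\epsilon\}\leq ne^{-\theta\epsilon}=nN^{-2s}.
\end{equation*}
The lemma follows because $\lambda_{\max}(\bW_{n_b})=1-\sigma_{\min}^2(\bS)$ and $\tau_{n_b}\leq\alpha+2\epsilon+\sqrt{3n_b\rho}$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:recovery}}\label{app:recovery}
Both arguments are standard. Part (a) is the dimension count of~\cite{CR06,Tropp08}. Part (b) combines the dual certificate of~\cite{Fuchs04,Tropp05} with the classical moment bound for sums with random phases; see~\cite[Ch.~8]{FR13}. Throughout, $\bS=\bD_\setT$ is injective, and $\norm{\bS^H\vd_j}_2^2\leq nd^2$ for $j\notin\setT$.

(a) For $j\notin\setT$, the projection of $\vd_j$ onto $\range\bS$ has squared norm
\begin{equation*}
\vd_j^H\bS(\bS^H\bS)^{-1}\bS^H\vd_j\leq nd^2/\lambda<1,
\end{equation*}
so $\vd_j\notin\range\bS$. Let $\setT'\neq\setT$ have at most $n$ elements. If $\range\bD_{\setT'}$ contained the $n$-dimensional space $\range\bS$, the two spaces would be equal and $\abs{\setT'}=n$. This would force $\setT'\subseteq\setT$ and thus $\setT'=\setT$. Hence $\{\vu:\bS\vu\in\range\bD_{\setT'}\}$ is a proper subspace of $\CC^n$. Almost surely, $\vx_\setT$ avoids these finitely many subspaces. In that case every $\vz$ with $\bD\vz=\vy$ and $\norm{\vz}_0\leq n$ has support $\setT$, and so equals $\vx$.

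(b) Let $\vxi=(x_i/\abs{x_i})_{i\in\setT}$ and $\vh=\bS(\bS^H\bS)^{-1}\vxi$, so that $\bS^H\vh=\vxi$. Suppose that $\abs{\vd_j^H\vh}<1$ for all $j\notin\setT$. Then every $\vz$ with $\bD\vz=\vy$ satisfies
\begin{equation*}
\norm{\vx}_1=\vh^H\vy=\vh^H\bD\vz\leq\sum_j\abs{\vd_j^H\vh}\abs{z_j}\leq\norm{\vz}_1.
\end{equation*}
Equality requires $\vz$ to vanish outside $\setT$, that is, $\vz=\vx$. So $\vx$ is the only solution of (P1).

Now fix $j\notin\setT$. We have $\vd_j^H\vh=\vv^H\vxi$, where $\vv=(\bS^H\bS)^{-1}\bS^H\vd_j$ satisfies $\norm{\vv}_2^2\leq\nu$ with $\nu=nd^2/\lambda^2$. Distinct monomials in the entries of $\vxi$ are orthonormal, so for every integer $m\geq0$,
\begin{align*}
\Ex\abs{\vv^H\vxi}^{2m}
&=\sum_{m_1+\dots+m_n=m}\binom{m}{m_1,\dots,m_n}^{2}\prod_i\abs{v_i}^{2m_i}\\
&\leq m!\,\norm{\vv}_2^{2m}\leq m!\,\nu^m.
\end{align*}
Summing the exponential series gives $\Ex\exp(\abs{\vv^H\vxi}^2/(2\nu))\leq2$. By Markov's inequality, $\Prob\{\abs{\vd_j^H\vh}\geq1\}\leq2e^{-1/(2\nu)}$, and a union bound over $j\notin\setT$ completes the proof.\hfill$\blacksquare$

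\end{document}
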